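# An $O(1/t^2)$ Convergence Rate for Expectation-Maximization without Convexity, Smoothness or Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

The general convergence guarantees for expectation-maximization (EM) bound the smallest of the first $t$ steps by $O(1/t)$, in squared distance or in Kullback-Leibler divergence. We improve this to $O(1/t^2)$ for the unmodified algorithm. The result covers every model with finitely many latent states whose likelihood is tame, which includes all likelihoods written with arithmetic, exponentials and logarithms. It needs no convexity, differentiability or exponential family structure, and the iterates may diverge or approach the boundary. After a burn-in logarithmic in the initial gap, the constant depends on neither the data values nor the initialization. When the likelihood stays bounded, the posteriors converge and the objective at the last iterate approaches its limit at rate $o(1/t)$. We quantify the constant for multinomial models, show that the exponent 2 is optimal, and show that neither hypothesis can be dropped.

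## 1 Introduction

EM [2] fits a latent variable model by repeatedly minimizing an upper bound on the negative log-likelihood $f$. In mixture models, hidden Markov models and Bayesian networks with hidden discrete nodes, the latent variables take finitely many values. We ask how quickly the progress $\delta_k=f(\lambda^{k-1})-f(\lambda^k)$ must become small in such models. This quantity is the usual stopping criterion, and it dominates the usual measures of stationarity.

Wu [3] gave conditions under which the limit points of EM are stationary. Kumar and Schmidt [1], extending the framework of Mairal [4], proved that $\rho$-strongly-convex surrogates give

$$\min_{k\le t}\|\lambda^k-\lambda^{k-1}\|_2^2\le \frac{2\Delta}{\rho t},\qquad \Delta=f(\lambda^0)-\inf f .$$

Kunstner et al. [5] removed strong convexity for exponential families, bounding the Kullback-Leibler (KL) divergence between successive models by $\Delta/t$. The same order is tight for the closely related difference-of-convex algorithm [6]. Linear rates are known under local contraction conditions [7] or a logarithmic Sobolev inequality [8].

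Faster sublinear rates follow from the Kurdyka-Łojasiewicz inequality [9], which gives finite length for descent methods [10] and majorization-minimization [11]. The closest result to ours is that of Josz [12], who obtains a uniform length bound and an $o(1/t^2)$ rate for the smallest squared gradient of gradient descent. These arguments use bounded trajectories and a Lipschitz-type relation between gradients and steps. EM guarantees neither, since probabilities can vanish, covariances can degenerate and parameters can diverge.

Our main result is that EM needs neither. For every tame model with finitely many latent states, there is a constant $C$ such that, for all data values and initializations,

$$\sum_{k\ge1}\sqrt{\delta_k}\le C(1+\sqrt\Delta),\qquad\text{and}\qquad \min_{k\le t}\delta_k\le\frac{16C^2}{t^2}\quad\text{once } t\ge 2C\log_2(1+\Delta).$$

For these models, this squares the rates of both [1] and [5], and it also applies where their assumptions fail. The constant is not explicit in general, and it may depend on the number of observations. For discrete hidden Markov models of a fixed size, we obtain the $O(1/t^2)$ rate with a constant polynomial in the sequence length.

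We borrow two ideas. One is to measure the set of nearly critical values, as in Yomdin's quantitative Sard theorem [14]. The other is to follow a curve through the slowest point of each level set, the *talweg* of Kurdyka [9] and D'Acunto and Kurdyka [13]. We follow this curve in the space of posteriors, and replace derivatives by a chain of comparisons in KL divergence. Near the boundary, a long chain forces a tower of exponentials, which a tame model cannot produce.

Section 2 sets up the framework. Section 3 proves the rates and their sharpness, and Section 4 discusses extensions and limitations.

## 2 Surrogate optimization

We minimize a function $f:\Lambda\to\mathbb R$ over a set $\Lambda\subset\mathbb R^d$, and we are also given a map $q:\Lambda\to[0,1]^N$. For EM, $q$ will be the posterior. Define

$$D(q,q')=\sum_{j=1}^N\varphi(q_j,q_j'),\qquad \varphi(a,b)=a\log\frac ab-a+b,$$

with $\varphi(0,b)=b$, and $\varphi(a,0)=\infty$ for $a>0$. Applying $\log x\le x-1$ to $\sqrt{b/a}$ and to $a/b$ gives

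$$(\sqrt a-\sqrt b)^2\le\varphi(a,b)\le\frac{(a-b)^2}{b},\tag{1}$$

where the upper bound requires $b>0$.

**Definition (Entropic surrogates).** A function $g:\Lambda\to\mathbb R\cup\{\infty\}$ is an entropic surrogate of $f$ near $\bar\lambda$ if its error $h=g-f$ satisfies:

- **Majorization**: $h(\bar\lambda)=0$, and $h\ge0$ at every minimizer of $g$.
- **Entropic error**: $h(\lambda)\le D(q(\bar\lambda),q(\lambda))$ for all $\lambda\in\Lambda$.

The first condition is the zero-order condition of [1]. A *run* is any sequence produced by the following scheme, with ties broken arbitrarily.

> **Algorithm 1** Surrogate optimization [4, 1]
>
> Start from $\lambda^0\in\Lambda$. For $k=1,2,\dots$, take an entropic surrogate $g_k$ near $\lambda^{k-1}$, and let $\lambda^k$ be a minimizer of $g_k$ over $\Lambda$.

We write $h_k=g_k-f$ and $\Delta_t=f(\lambda^0)-f(\lambda^t)$.

**Definition (Tame families).** A set or function is *tame* if it is definable in $\mathbb R_{\mathrm{an},\exp}$. That is, the set or graph is described by a finite formula built from real constants, arithmetic, $\exp$, analytic functions restricted to compact boxes, inequalities, logical connectives and quantifiers over the reals. A family of problems $(\Lambda_\omega,f_\omega,q_\omega)$, indexed by a real vector $\omega$, is tame if it is tame jointly in $(\omega,\lambda)$.

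The vector $\omega$ holds the data and hyperparameters, and we usually omit it. Anything defined from tame objects by such a formula is again tame. We use three standard facts.

- **(T1) Choice** [16, Ch. 6]. For a tame family of nonempty sets, some tame function of the index selects a point from each set.
- **(T2) Uniform monotonicity** [16, Ch. 3]. Consider a tame family of sets $U_\omega\subset\mathbb R$ and finitely many tame families of real functions on them. There is an integer $m$ such that every $U_\omega$ splits into at most $m$ points and open intervals, on each of which every function is constant or strictly monotone.
- **(T3) Exponential boundedness** [17]. For each tame $\psi:[1,\infty)\to\mathbb R$ there is an $r$ such that $\psi(s)\le\exp_r(s)$ for all large $s$. Here $\exp_r$ is the $r$-fold iterate of $\exp$.

### 2.1 EM as a surrogate optimization algorithm

Take observations $x_1,\dots,x_n$ with weights $u_i\ge0$ summing to one, a latent variable $z$ with finitely many values, and a regularizer $R$, possibly zero. Let

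$$f(\lambda)=R(\lambda)-\sum_i u_i\log\sum_zP(x_i,z|\lambda),\qquad q_{iz}(\lambda)=u_iP(z|x_i,\lambda),$$

on a set $\Lambda$ where $f$ is finite. Terms of weight zero are read as zero. The case $n=1$ treats the whole dataset $X$ as one observation, as in [1]. The M-step minimizes

$$g_k(\lambda)=R(\lambda)-\sum_{i,z}q_{iz}(\lambda^{k-1})\log\frac{P(x_i,z|\lambda)}{P(z|x_i,\lambda^{k-1})}=f(\lambda)+D\big(q(\lambda^{k-1}),q(\lambda)\big).\tag{2}$$

This is the known proximal form of EM [15]. It shows that the EM surrogate is always entropic.

Tameness can be read off the formulas for $P$, $R$ and $\Lambda$. It holds for Gaussian mixtures with unknown weights, means and covariances, for Laplace mixtures, and for hidden Markov models with discrete or Gaussian emissions. It holds for mixtures of experts built from ReLU and softmax layers. It is preserved by $\ell_1$ or $\ell_0$ penalties and by rank constraints. For observations from a fixed finite alphabet, we may let $i$ range over the alphabet and put the frequencies $u_i$ into $\omega$. The constant $C$ then does not depend on the sample size.

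Tame models can still be very irregular. Let $\Lambda=[1,\infty)$, $P(X,1|\lambda)=\frac12e^{-1/\lambda}$ and $P(X,2|\lambda)=\frac12e^{-\lambda}$. The objective is bounded below, and the EM update is $\lambda\mapsto\exp\big((\lambda-1/\lambda)/2\big)$. From $\lambda^0=5$, the iterates grow like a tower of exponentials, and the ratio between successive posteriors is unbounded. Our results cover such runs.

## 3 Results

We first bound the progress of an iteration from below by a function of the current objective value. We then show that few values allow slow progress. Since a run passes through these values in decreasing order, it can make few slow steps. Define

$$G(\lambda)=\sup_{\lambda'\in\Lambda}\big\{f(\lambda)-f(\lambda')-D(q(\lambda),q(\lambda'))\big\}\in[0,\infty],$$

$$\gamma(v)=\inf\{G(\lambda):f(\lambda)=v\},\qquad V(\varepsilon)=\{v\in\mathbb R:\gamma(v)\le\varepsilon\},$$

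with $\inf\emptyset=\infty$. We write $|V|$ for Lebesgue measure and count single points as intervals.

**Theorem 1 (Lower bound).** *Every run satisfies $\delta_k\ge h_k(\lambda^k)$ and*

$$\delta_k\ge g_k(\lambda^{k-1})-g_k(\lambda^k)\ge G(\lambda^{k-1})\ge\gamma(f(\lambda^{k-1})).$$

*Proof.* We have $\delta_k=[g_k(\lambda^{k-1})-g_k(\lambda^k)]+h_k(\lambda^k)$, and both terms are nonnegative. For every $\lambda'\in\Lambda$,

$$g_k(\lambda^k)\le g_k(\lambda')\le f(\lambda')+D(q(\lambda^{k-1}),q(\lambda')).$$

Subtract this from $g_k(\lambda^{k-1})=f(\lambda^{k-1})$ and take the supremum over $\lambda'$. □

**Theorem 2 (Slow values).** *For each tame family there are constants $m$ and $C_0$ with the following property. For all $\omega$ and $\varepsilon>0$, the set $V(\varepsilon)$ is a union of at most $m$ intervals, and for every integer $L$,*

$$\sum_{l=-\infty}^{L}2^{-l}\,|V(4^l)|\le C_0(1+2^L).\tag{3}$$

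*Proof.* **Step 1: a curve of slow points.** Let $U=\{v:\gamma(v)<\infty\}$. For an auxiliary parameter $\eta>0$, put $\Gamma(v)=\max\{\gamma(v),\eta\}$ on $U$. Since $2\Gamma>\gamma$, fact (T1) gives points $\lambda(v)$, tame jointly in $(\omega,\eta,v)$, with

$$f(\lambda(v))=v,\qquad G(\lambda(v))\le2\Gamma(v).$$

Write $a(v)=q(\lambda(v))$. The definition of $G$ gives

$$v-v'\le2\Gamma(v)+D(a(v),a(v'))\qquad\text{for all }v,v'\in U.\tag{4}$$

Apply (T2) to $\Gamma,a_1,\dots,a_N$. This splits $U$ into at most $m$ pieces, where $m$ does not depend on $(\omega,\eta)$. On each piece these functions are monotone. Each $a_j$ is either identically zero or everywhere positive on the piece, because a nonnegative strictly monotone function on an open interval has no zero.

For $\varepsilon\ge\eta$ we have $V(\varepsilon)=\{\Gamma\le\varepsilon\}$, which meets each piece in an interval. As $\eta$ is arbitrary, the first claim follows.

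**Step 2: cells of small divergence.** Let $T_0=1$ and $T_{i+1}=e^{T_i}$. Given $\varepsilon>0$, partition $[0,\infty)$ into the cell $\{0\}$ and the following cells:

$$\text{square cells }\ [i^2\varepsilon,(i+1)^2\varepsilon),\ \ i\ge1,\qquad\text{tower cells }\ [\varepsilon/T_{i+1},\varepsilon/T_i),\ \ i\ge0.$$

If $b,b'$ lie in the same square cell, (1) gives $\varphi(b,b')\le(2i+1)^2\varepsilon/i^2\le9\varepsilon$. If they lie in the same tower cell, then

$$\varphi(b,b')\le\frac{\varepsilon}{T_i}\log T_{i+1}+\varepsilon=2\varepsilon.$$

So $\varphi\le9\varepsilon$ within every cell.

**Step 3: chaining.** Call a tuple $(\omega,\eta,\varepsilon,v_0,v_1)$ with $v_0\le v_1$ *admissible* if $[v_0,v_1]\subset U$ and, on this interval, $\Gamma\le\varepsilon$ and each $a_j$ is monotone and either identically zero or everywhere positive. For such a tuple, let

$$H=\sum_{j=1}^N\Big|\sqrt{a_j(v_1)}-\sqrt{a_j(v_0)}\Big|.$$

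Let $\beta$ be the smallest positive number among the $a_j(v_0)$ and $a_j(v_1)$, or $1$ if there is none. Let $\tau$ be the number of indices $i\ge0$ with $T_i<\varepsilon/\beta$.

A positive coordinate $a_j$ is at least $\beta$ throughout $[v_0,v_1]$, so it meets at most $\tau$ tower cells. It meets at most $|\sqrt{a_j(v_1)}-\sqrt{a_j(v_0)}|/\sqrt\varepsilon+2$ square cells. A zero coordinate meets one cell.

By monotonicity, $[v_0,v_1]$ therefore splits into at most $H/\sqrt\varepsilon+N(2+\tau)$ intervals on which no coordinate changes cell. By (4) and Step 2, each has length at most $2\varepsilon+9N\varepsilon\le11N\varepsilon$. Hence

$$E:=\frac{v_1-v_0}{11N\varepsilon}-\frac H{\sqrt\varepsilon}\le N(2+\tau).\tag{5}$$

**Step 4: removing the dependence on $\beta$.** We claim that $E$ is bounded above over all admissible tuples. The set of these tuples is tame, and $E$ and $\varepsilon/\beta$ are tame functions on it.

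If $E$ were unbounded, (T1) would select, tamely in $s\ge1$, an admissible tuple with $E\ge s$. By (T3), there is an $r$ such that these tuples satisfy $\varepsilon/\beta\le\exp_r(s)$ for all large $s$. Since $T_i\ge2^i$, we have $T_{i+r}\ge\exp_r(s)$ for $i=\lceil\log_2s\rceil$. Thus $\tau\le r+\lceil\log_2s\rceil$, and (5) gives

$$s\le N\big(2+r+\lceil\log_2s\rceil\big)$$

for all large $s$, which is impossible. So there is a constant $\kappa\ge0$ such that every admissible tuple satisfies

$$v_1-v_0\le11N\big(H\sqrt\varepsilon+\kappa\varepsilon\big).\tag{6}$$

**Step 5: summing over scales.** Fix $\omega$ and an integer $l_0\le L$, and take $\eta=4^{l_0}$. For a piece $I$ from Step 1 and an integer $i$, the set $I_i=I\cap\{4^{i-1}<\Gamma\le4^i\}$ is an interval, possibly empty. Let $H_i$ be the sum, over all pieces $I$ and coordinates $j$, of the oscillation of $\sqrt{a_j}$ on $I_i$. Each $\sqrt{a_j}$ is monotone on $I$ with values in $[0,1]$, so $\sum_iH_i\le mN$.

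Every compact subinterval of $I_i$ is admissible with $\varepsilon=4^i$. For $l\ge l_0$, inequality (6) therefore gives

$$|V(4^l)|\le11N\sum_{i\le l}\big(2^iH_i+\kappa m4^i\big).$$

Multiplying by $2^{-l}$ and summing the geometric series yields

$$\sum_{l=l_0}^L2^{-l}|V(4^l)|\le22mN^2+30\kappa mN\,2^L.$$

The right side does not depend on $\omega$ or $l_0$. Letting $l_0\to-\infty$ proves (3). □

**Theorem 3 (Convergence rate).** *For each tame family there is a constant $C$ such that the following hold for every $\omega$ and every run.*

*(a) For all $t\ge1$,*

$$\sum_{k=1}^t\sqrt{\delta_k}\le C(1+\sqrt{\Delta_t}),\qquad\text{and hence}\qquad\min_{k\le t}\delta_k\le\frac{C^2(1+\sqrt{\Delta_t})^2}{t^2}.$$

*(b) If $t\ge2C\log_2(1+\Delta_t)$, then $\min_{k\le t}\delta_k\le16C^2/t^2$.*

*(c) If $f_\infty=\lim_kf(\lambda^k)$ is finite, then $\min_{k\le t}\delta_k=o(1/t^2)$ and $f(\lambda^t)-f_\infty=o(1/t)$.*

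*Proof.* Let $K_l$ be the number of iterations with $4^{l-1}<\delta_k\le4^l$. By Theorem 1, their starting values $f(\lambda^{k-1})$ lie in $V(4^l)$. These values are more than $4^{l-1}$ apart, because $f$ never increases along a run. Theorem 2 gives

$$K_l\le m+4^{1-l}|V(4^l)|.\tag{7}$$

Set $C=4m+8C_0$. Given $b>0$, choose $L$ with $4^{L-1}<b\le4^L$, so that $2^L<2\sqrt b$. By (3) and (7),

$$\sum_{k:\,\delta_k\le b}\sqrt{\delta_k}\le\sum_{l\le L}2^lK_l\le m2^{L+1}+4C_0(1+2^L)\le C(1+\sqrt b).\tag{8}$$

Taking $b=\Delta_t$ proves (a), the case $\Delta_t=0$ being trivial.

For (b), inequality (3) gives $|V(4^l)|\le2C_04^l$ for $l\ge0$, so $K_l\le C$ for these $l$. If $\Delta_t>1$, the number of $k\le t$ with $\delta_k>1$ is at most

$$C\lceil\log_4\Delta_t\rceil\le C\log_2(1+\Delta_t)\le t/2.$$

If $\Delta_t\le1$, there are none. So at least $t/2$ of the first $t$ iterations have $\delta_k\le1$. By (8), their values $\sqrt{\delta_k}$ sum to at most $2C$, and one of them is at most $4C/t$.

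For (c), part (a) shows that $\sum_k\sqrt{\delta_k}$ converges. Hence $t\min_{k\le t}\sqrt{\delta_k}\le2\sum_{k>t/2}\sqrt{\delta_k}\to0$.

It remains to bound $r_k=f(\lambda^k)-f_\infty$, and we may assume that all $r_k$ are positive. The values $f(\lambda^k)$ approach $f_\infty$ from above, and $0\le\gamma(f(\lambda^k))\le\delta_{k+1}\to0$. By (T2), $\gamma$ is finite and monotone on some interval $(f_\infty,f_\infty+c)$. It is nonnegative and tends to zero at the left endpoint, so it is nondecreasing there. For large $k$ this gives

$$(f_\infty,f(\lambda^k)]\subset V(\delta_{k+1}),\qquad\text{so}\qquad r_k\le|V(\delta_{k+1})|.$$

The series (3) converges and $V(\varepsilon)$ increases with $\varepsilon$. Therefore $|V(0)|=0$, and $|V(\varepsilon)|=o(\sqrt\varepsilon)$ as $\varepsilon\to0$. It follows that

$$\frac1{r_{k+1}}-\frac1{r_k}\ge\frac{\delta_{k+1}}{r_k^2}\to\infty,$$

and summing over $k$ gives $r_t=o(1/t)$. □

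Parts (a) and (b) involve only the decrease actually achieved. They apply even to unregularized Gaussian mixtures, where $\inf f=-\infty$, for as long as the M-step exists. We next translate the theorem into the measures used in earlier work.

**Corollary (Iterates, models and posteriors).** *Run EM on a tame family as in Section 2.1. Suppose that $\Delta_k\le\Delta<\infty$ for all $k$, and let $t\ge2C\log_2(1+\Delta)$.*

*(i) If $\Lambda$ is convex and the surrogates are $\rho$-strongly-convex, as in [1], then*

$$\min_{k\le t}\|\lambda^k-\lambda^{k-1}\|_2^2\le\frac{32C^2}{\rho t^2}.$$

*Moreover, the iterates converge along a path of finite length, and the last step satisfies $\|\lambda^t-\lambda^{t-1}\|_2^2=o(1/t)$.*

*(ii) If $R=0$, the complete-data model is an exponential family, and the M-step matches moments, as in [5], then*

$$\min_{k\le t}\mathrm{KL}\big(P(\cdot,\cdot|\lambda^k)\,\|\,P(\cdot,\cdot|\lambda^{k-1})\big)\le\frac{16C^2}{t^2}.$$

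*(iii) With no further assumption, the posteriors converge, and*

$$\sum_{k\ge1}\Big\|\sqrt{q(\lambda^k)}-\sqrt{q(\lambda^{k-1})}\Big\|_2\le C(1+\sqrt\Delta).$$

*Proof.* The surrogate decrease $g_k(\lambda^{k-1})-g_k(\lambda^k)$ is at least $\frac\rho2\|\lambda^k-\lambda^{k-1}\|_2^2$ in case (i). It equals the stated KL divergence in case (ii) [5]. For (iii), equations (1) and (2) show that $h_k(\lambda^k)$ is at least the square of the $k$th summand. Theorem 1 bounds each of these quantities by $\delta_k$. Now apply Theorem 3, using $\delta_t\le f(\lambda^{t-1})-f_\infty$ for the last step. □

For multinomial models we can quantify the constant. Let $\Lambda\subset\mathbb R^d$ be a product of probability simplices, whose blocks of coordinates we call rows. Suppose that $R=0$ and

$$P(X,z|\lambda)=c_z\prod_{j=1}^d\lambda_j^{n_j(z)},\qquad c_z\ge0,\quad n_j(z)\in\{0,1,2,\dots\},\quad\sum_jn_j(z)\le M,\tag{9}$$

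where $M\ge1$. A discrete hidden Markov model observed for $n$ steps has this form with $M=2n$, and EM is then the Baum-Welch algorithm.

**Theorem 4 (Multinomial models).** *There is an absolute constant $c$ such that, for every model (9) and every initialization of positive likelihood, EM satisfies*

$$\min_{k\le t}\delta_k\le\frac{(2M)^{cd}}{t^2}\qquad\text{whenever }t\ge104Md\,\Delta_t.$$

*Proof.* We use two facts about the real zero set of a polynomial of degree at most $\nu$ in $p$ variables. It has at most $\nu(2\nu-1)^{p-1}$ connected components [18]. If it lies in a ball of radius $r$, any two points of a component are joined within it by a path of length at most $r(c_0\nu)^p$, where $c_0$ is absolute [19].

Write $P(\lambda)=P(X|\lambda)$. Let $s_j=\lambda_j\partial_jP/P$ be the posterior mean of $n_j(z)$. Let $S_j\le M$ be the sum of $s$ over the row containing $j$. Put $e_j=S_j\lambda_j$ and $w_j=\sqrt{s_j}-\sqrt{e_j}$. The M-step solves $S_j\lambda_j^+=s_j$, and $\sum_js_j=\sum_je_j$. So the progress $\delta$ of an iteration from $\lambda$ satisfies

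$$\delta\ge\sum_js_j\log\frac{s_j}{e_j}=\sum_j\varphi(s_j,e_j)\ge\|w\|_2^2.\tag{10}$$

**Step 1: a local comparison.** Let $\lambda,\lambda'\in\Lambda$ with $P(\lambda)>0$, and let $\sigma\le1/(26M)$. With $w$ evaluated at $\lambda$, we claim that

$$\|w\|_2^2\le\sigma\ \text{ and }\ M\|\sqrt{\lambda'}-\sqrt\lambda\|_2^2\le\sigma\quad\Longrightarrow\quad f(\lambda')\le f(\lambda)+52M\sigma.\tag{11}$$

Let $y_j=\sqrt{\lambda_j'/\lambda_j}-1$, with $y_j=0$ if $\lambda_j=0$. Let $\bar y_j=\min\{y_j,1\}\in[-1,1]$. Then $\sum_je_jy_j^2\le\sigma$. Since the rows of $\lambda$ and $\lambda'$ sum to one,

$$\sum_je_jy_j=-\frac12\sum_jS_j\Big(\sqrt{\lambda_j'}-\sqrt{\lambda_j}\Big)^2\ge-\frac\sigma2.$$

From $s_j-e_j=w_j^2+2w_j\sqrt{e_j}$ we get $|(s_j-e_j)\bar y_j|\le2w_j^2+e_jy_j^2$. We also have $\bar y_j\ge y_j-y_j^2$ and $s_j\le2w_j^2+2e_j$. Together these give

$$\sum_js_j\bar y_j\ge-5\sigma,\qquad\sum_js_j\bar y_j^2\le4\sigma.$$

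For numbers $b_i\ge-1$ with $B=\sum_i|b_i|$, we have $\prod_i(1+b_i)\ge1+\sum_ib_i-2B^2$. Indeed, for $B\le1$ the higher-order terms total at most $e^B-1-B\le B^2$ in absolute value, and for $B>1$ the right side is negative. Taking expectations under the posterior at $\lambda$ and using the Jensen and Cauchy-Schwarz inequalities,

$$\sqrt{\frac{P(\lambda')}{P(\lambda)}}\ge\mathbb E\prod_j(1+\bar y_j)^{n_j(z)}\ge1+\sum_js_j\bar y_j-2M\sum_js_j\bar y_j^2\ge1-13M\sigma.$$

Since $-\log(1-x)\le2x$ on $[0,\frac12]$, this proves (11).

**Step 2: chaining.** Let $0<\varepsilon\le\varepsilon_0:=1/(52Md)$ and $\sigma=2d\varepsilon$. Let $Y$ be the set of $x\in\mathbb R^d$ for which $\lambda=(x_1^2,\dots,x_d^2)$ lies in $\Lambda$ and satisfies

$$P(\lambda)\ge P(\lambda^0),\qquad(s_j-e_j)^2\le2\varepsilon(s_j+e_j)\quad\text{for all }j.$$

On $Y$ we have $\|w\|_2^2\le\sigma$. By (10), $\sqrt{\lambda^{k-1}}\in Y$ whenever $\delta_k\le\varepsilon$.

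After clearing denominators by $P^2$, the compact set $Y$ is defined by the row equations and $d+1$ polynomial inequalities $F_i(x)\ge0$ of degree at most $4M+4$. Rewrite these as $F_i(x)=\alpha\xi_i^2$, with $\alpha$ large enough to force $\|\xi\|_2\le1$, and add the squares of all the equations. This shows that $Y$ is the projection of the zero set of one polynomial of degree at most $8M+8$ in $2d+1$ variables. The zero set lies in a ball of radius $\sqrt{d+1}$.

It therefore has at most $(2M)^{O(d)}$ components, and points of one component are joined by paths of length at most $(2M)^{O(d)}$. All implied constants here are absolute. Cut such a path into arcs of length at most $\sqrt{\sigma/M}$ and apply (11) to each arc. It follows that $f$ varies by at most $(2M)^{O(d)}\sqrt\varepsilon$ on each component.

**Step 3: counting.** As in (7), at most $A/\sqrt\varepsilon$ iterations have $\varepsilon/4<\delta_k\le\varepsilon$, where $A=(2M)^{O(d)}$. Summing over the scales $\varepsilon=\varepsilon_04^{-i}>\theta$, at most $2A/\sqrt\theta$ iterations have $\theta<\delta_k\le\varepsilon_0$. At most $\Delta_t/\varepsilon_0\le t/2$ of the first $t$ iterations have $\delta_k>\varepsilon_0$. So $\min_{k\le t}\delta_k>\theta>0$ implies $\theta\le16A^2/t^2$, which proves the theorem. □

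Finally, the exponent 2 is optimal, and without either of our hypotheses no exponent larger than 1 is possible.

**Theorem 5 (Sharpness).** *Fix $\alpha\in(0,1)$. In each case below, for every $t\ge1$ there is a run of EM with $\Delta\le1$ that satisfies the stated bound, where $c>0$ does not depend on $t$.*

*(a) In a tame family with two latent states and 1-strongly-convex surrogates, $\min_{k\le t}|\lambda^k-\lambda^{k-1}|^2\ge1/(36t^2)$.*

*(b) In a tame model with one Gaussian latent variable and 1-strongly-convex surrogates, $\min_{k\le t}|\lambda^k-\lambda^{k-1}|^2\ge ct^{-1-\alpha}$.*

*(c) In a continuous but non-tame family with three latent states, $\min_{k\le t}\delta_k\ge ct^{-1-\alpha}$.*

*Proof.* (a) Let $\Lambda=(0,1)$, $P(X,1|\lambda)=\lambda$ and $P(X,2|\lambda)=\omega(1-\lambda)$. The surrogate has second derivative $q_1/\lambda^2+q_2/(1-\lambda)^2\ge1$. Each iteration adds $\log(1/\omega)$ to the log-odds of $\lambda$. With $\omega=e^{-1/t}$ and $\lambda^0=\frac12$, we get $\lambda^k=1/(1+e^{-k/t})$. The logistic function has slope at least $\frac16$ on $[0,1]$, so each of the first $t$ steps has length at least $1/(6t)$.

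(b) Let $\Lambda=[1,\infty)$, $\lambda^0=1$ and $P(X,z|\lambda)=\exp(-\lambda^{-\alpha})\,\mathcal N(z;\lambda,1)$. Then $g_k(\lambda)=\lambda^{-\alpha}+\frac12(\lambda-\lambda^{k-1})^2$, so

$$\lambda^k-\lambda^{k-1}=\alpha(\lambda^k)^{-\alpha-1}.$$

By convexity, $(\lambda^k)^{\alpha+2}-(\lambda^{k-1})^{\alpha+2}\le\alpha(\alpha+2)\le3$. The squared step is therefore at least $\alpha^2(1+3k)^{-2(\alpha+1)/(\alpha+2)}\ge\alpha^2(4k)^{-1-\alpha}$.

(c) Generalized von Koch curves give a map from $[0,1]$ to the plane under which distances are comparable to $|\lambda-\lambda'|^{(1+\alpha)/2}$ [20]. Place a scaled copy $q(\lambda)$ in the interior of the three-state simplex. By (1), there are constants $0<c_1\le c_2$ with

$$c_1|\lambda-\lambda'|^{1+\alpha}\le D(q(\lambda),q(\lambda'))\le c_2|\lambda-\lambda'|^{1+\alpha},$$

and we may take $c_1\le1$. Let $P(X,z|\lambda)=e^{-\omega\lambda}q_z(\lambda)$ on $\Lambda=[0,1]$, so that $f(\lambda)=\omega\lambda$. Take $\omega=c_1(2t)^{-\alpha}$ and $\lambda^0=1$.

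A step of length $s$ does not increase the surrogate, so $c_1s^{1+\alpha}\le\omega s$ and $s\le1/(2t)$. Hence $\lambda^{k-1}\ge\frac12$ for $k\le t$. A move to the left by $s=(c_1/(2c_2))^{1/\alpha}/(2t)$ is then feasible. It lowers the surrogate by at least $\omega s-c_2s^{1+\alpha}=\omega s/2=ct^{-1-\alpha}$, and Theorem 1 finishes the proof. □

## 4 Discussion

The proof of Theorem 3 uses the algorithm only through the inequality $\delta_k\ge G(\lambda^{k-1})$. It therefore extends to an inexact M-step that achieves a fixed fraction of the best surrogate decrease, since this only shifts the scale of $V$ by a constant factor. The gradient bound of [1] improves as well. If $\Lambda=\mathbb R^d$ and $g_k$ has an $L$-Lipschitz gradient that agrees with $\nabla f$ at $\lambda^{k-1}$, then $\|\nabla f(\lambda^{k-1})\|_2^2\le2L\delta_k$. After the burn-in, the smallest squared gradient is thus at most $32LC^2/t^2$.

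Continuous latent variables are covered when $f$ is tame, the run stays in a box $[-r,r]^d$, and $h_k(\lambda)\le\frac L2\|\lambda-\lambda^{k-1}\|_2^2$ there. To see this, restrict $\Lambda$ to the box and set $q_j=(\lambda_j+r)/(2r)$. Since $\varphi(a,b)\ge\frac12(a-b)^2$ on $[0,1]^2$, the surrogates become entropic after dividing the objective by $4Lr^2$. Theorem 5(b) shows that some restriction of this kind is needed.

The main limitation is the size of the constants. Our proof does not compute the constant in Theorem 3, and the one in Theorem 4 is exponential in the number of parameters. The bound $\Delta/t$ remains valid and may be smaller for moderate $t$. The last-iterate rate is asymptotic and is not uniform over runs. Like the results of [1] and [5], ours concern stationarity and do not say that EM finds a global optimum. A natural next step is an explicit constant for Gaussian mixtures, including its dependence on the sample size.
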